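# A Sharp Threshold for Optimized Substructure Discovery on Randomly Labeled Ordered Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abe, Kawasoe, Asai, Arimura and Arikawa gave an algorithm, OPTT, for finding a labeled ordered tree of bounded size that best splits a two-class collection of trees. They also showed that the problem is hard without the size bound. We determine how much randomness in the labels makes the bound unnecessary. For a fixed $b$, an adversary chooses documents with $N$ nodes in total and at most $b$ children per node. The adversary also chooses their classes and, for each node, a label distribution with no probability above $q$. The labels are then drawn independently.

If $bq<1$, OPTT with no size bound, modified to prune on ties, finds an exact optimum in polynomial time with high probability. If $bq=1$, it takes time $N^{O(\log N/\log\log N)}$, and under the randomized Exponential Time Hypothesis no algorithm improves the order of this exponent. If $bq>1$, then unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial time algorithm finds even a weakly correlated pattern when a perfect one exists. These lower bounds use growing alphabets. Above the threshold, exact optimization remains hard even when all labels follow one fixed nonconstant distribution.

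## 1 Introduction

Collections of XML documents can be modeled as labeled ordered trees. Given positive and negative documents, *optimized pattern discovery* asks for a tree pattern whose occurrences best separate the two classes, as measured by an impurity function such as entropy.

Abe *et al.* [1] solved this problem by combining rightmost expansion [2, 17] with the convexity pruning of Morishita and Sese [13]. Their algorithm OPTT takes time $O(k^{k+1}b^kN)$ for patterns of size at most $k$, on data of size $N$ and branching $b$. They also proved that maximum agreement is hard to approximate when $k$ is unbounded, and concluded that efficient discovery needs a size bound.

### Randomly Labeled Trees

The analysis in [1] is motivated by the diversity of labels, which encode text values as well as tags. Diversity makes any particular large pattern unlikely to occur. One may therefore hope that pruning stops the search by itself, with no parameter $k$. We ask how far the result of [1] can be improved in this direction.

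We keep the shapes and classes of the documents adversarial. We require only that the labels be independent, and that no node take any one label with probability above $q$. The worst case is $q=1$, and uniform labels over $\sigma$ letters have $q=1/\sigma$.

### Main Results

The answer depends on the product $bq$. The table gives the time needed to find an optimal pattern of unrestricted size, for fixed $b\ge2$ and small fixed rational $\varepsilon>0$.

| Regime | Time |
|---|---|
| $bq=1-\varepsilon$ | $N^{\Theta(1/\varepsilon)}$ |
| $bq=1$ | $N^{\Theta(\log N/\log\log N)}$ |
| $bq=1+\varepsilon$ | $\exp\big(N^{\Theta(\varepsilon/\log(1/\varepsilon))}\big)$ |

In Section 3, we show that OPTT attains all three upper bounds with high probability, in either breadth-first or depth-first order, provided that it prunes on ties (Theorem 1). It need not know $q$.

In Section 4, we prove the lower bounds for all algorithms, assuming the randomized Exponential Time Hypothesis and allowing the alphabet to grow (Theorem 2). They hold even for finding a weakly correlated pattern when a perfect one exists. For every rational $q>1/b$, polynomial time is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

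The location of the threshold does not depend on adversarial label distributions (Theorem 3). For example, with uniform labels over $\sigma\ge2$ letters, exact optimization takes polynomial time with high probability if $\sigma>b$, and is NP-hard under randomized reductions if $\sigma<b$.

### Related Works

Feldman [7] proved that maximum agreement for conjunctions is NP-hard to approximate within any constant below 2. With the reduction in [1], this improves the factor $770/767$ given there. Komoto, Kurita and Ono [11] recently studied the complexity of mining maximal and closed trees. These results concern worst-case labels. Theorem 2 gives every factor below 2 under randomized reductions, on perfectly separable data, at every noise level short of the threshold. We know of no earlier smoothed upper or lower bound for optimized tree patterns.

Our model is a discrete form of smoothed analysis [15], following the bounded-density model of Beier and Vöcking [3]. For itemsets, Dexters, Purdom and Van Gucht [5] analyzed candidate generation on random data, and Sun and Nobel [16] showed that noise breaks large blocks into fragments of logarithmic size. Le *et al.* [12] studied planted paths in noisy labeled trees. Karp and Pearl [10] found a branching-process threshold for searching a tree with random edge costs.

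We use several familiar ideas. The recurrences for paths are the standard survival estimates for branching processes, and Lemma 7 adapts the recursion for binary subtrees of such processes [14]. Encoding satisfiability by structured positive and negative examples is classical; see Haussler [8]. The square-root balancing in the critical case is in the spirit of birthday repetition [4].

## 2 Preliminaries

### 2.1 Labeled Ordered Trees

All trees are rooted and ordered. The *shape* of a labeled tree is the tree without its labels. The size $|P|$ counts nodes, while depth and height count edges.

A pattern $P$ *matches at* a node $v$ of a tree $D$ if some injection from $P$ to $D$ sends the root to $v$ and preserves labels, parent-child edges and the left-to-right order of siblings. It *occurs in* $D$ if it matches at some node.

A *rightmost expansion* of $P$ adds a leaf as the last child of a node on the rightmost path. Every pattern arises from a single node by exactly one sequence of such expansions [2].

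### 2.2 Optimized Pattern Discovery

A collection has $m_1\ge1$ positive and $m_0\ge1$ negative documents, and $m=m_1+m_0$. Let $x(P)$ and $y(P)$ count the positive and the negative documents in which $P$ occurs.

Fix a concave function $\psi$ on $[0,1]$ with $\psi(0)=\psi(1)=0<\psi(1/2)$. The impurity of a split is

$$G(x,y)=\frac{x+y}{m}\,\psi\Big(\frac{x}{x+y}\Big)+\frac{m-x-y}{m}\,\psi\Big(\frac{m_1-x}{m-x-y}\Big),$$

where an empty side contributes zero. A pattern is *optimal* if it minimizes $G(P)=G(x(P),y(P))$ among patterns of all sizes. We assume that values of $G$ can be compared in polynomial time, as they can for classification error, entropy and the Gini index.

A pattern is *perfect* if $(x,y)=(m_1,0)$. Its *advantage* is $|x/m_1-y/m_0|$. Since $\psi>0$ on $(0,1)$, we have $G(P)=0$ exactly when the advantage of $P$ is 1.

### 2.3 Sources

A *$(b,q)$-source* fixes the shapes and classes of a collection, with at most $b$ children per node. It gives each node a distribution on a finite ordered alphabet, in which every probability is at most $q$. A *sample* draws all labels independently. We write $N$ for the total number of nodes and put

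$$\lambda=bq.$$

An algorithm sees only the sample. It *solves* a class of sources in time $T(N)$ if, for each source in the class, it outputs an optimal pattern within that time with probability at least $2/3$.

For $0<\eta<1$, it *$\eta$-weakly solves* the class if, for each source, the following has probability at most $1/3$: a perfect pattern exists, but the algorithm does not output a pattern of advantage greater than $\eta$ within the time bound. Solving implies weakly solving.

Throughout, $b\ge2$ and $\eta$ are fixed. Constants in exponents may depend on them, but not on $\varepsilon$. Asymptotic bounds hold for inputs that are sufficiently large in terms of all fixed parameters.

## 3 The Mining Algorithm

### 3.1 Pruning by Convexity

Put $\mathit{Lookahead}(P)=\min\{G(x(P),0),\,G(0,y(P))\}$.

**Lemma 1 (Morishita and Sese [13]).** *The function $G$ is maximal at $(0,0)$ and nonincreasing along both axes. If $P'$ extends $P$, then $G(P')\ge\mathit{Lookahead}(P)$.*

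*Proof.* The function $G$ is concave, and Jensen's inequality gives $G\le G(0,0)=G(m_1,m_0)$. This proves the first sentence. If $x/m_1\ge y/m_0$, then $(x,y)$ lies in the triangle with corners $(0,0)$, $(x,0)$ and $(m_1,m_0)$, so $G(x,y)\ge G(x,0)$. Otherwise $G(x,y)\ge G(0,y)$ by symmetry. Apply this to $P'$, whose counts are at most those of $P$. □

We analyze the following version of OPTT. It uses only labels that appear in the data. It inserts patterns in a fixed order, by attachment point and label.

**Algorithm** OPTT$_\infty$

1. Insert all one-node patterns into a queue or a stack. Set $\mathit{best}:=\infty$.
2. While patterns remain, remove the next pattern $P$ and do the following.
   - (a) If $G(P)<\mathit{best}$, record $P$ and set $\mathit{best}:=G(P)$.
   - (b) If $\mathit{Lookahead}(P)\ge\mathit{best}$, prune $P$. Otherwise insert its rightmost expansions.
3. Return the last recorded pattern.

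By Lemma 1, the output is always optimal.

The test in [1] has $>$ where Step 2(b) has $\ge$, and this change is necessary. Take one positive complete binary tree and one negative node, and give different nodes disjoint sets of possible labels. All $2^{\Omega(N)}$ patterns in the positive tree have lookahead zero. The strict test prunes none of them, however small $q$ is.

Call a pattern *likely* for a source if it occurs somewhere in the sample with probability at least $N^{-2}$. Unlikely patterns do occur, and there may be too many of them for a union bound. The next lemma needs to control only $m$ of them.

**Lemma 2.** *Suppose that no pattern of size $K$ is likely. With probability at least $1-1/N$, OPTT$_\infty$ generates no pattern larger than $K$ and runs in time $2^{bK}N^{O(1)}$.*

*Proof.* With either a queue or a stack, patterns are processed according to a linear order that does not depend on the sample. In this order, every pattern precedes its expansions.

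For $1\le s\le m_1$, let $T_s$ be the first pattern of size $K$ with $x(T_s)\ge s$, if there is one. It is determined by the positive documents, so it is independent of the negative ones. Hence $y(T_s)>0$ has probability at most $N^{-2}$. Define patterns for $1\le s\le m_0$ in the same way, with the classes exchanged. Since $m\le N$, with probability at least $1-1/N$ none of these patterns occurs in the opposite class. Assume this event.

Suppose that a pattern $P$ of size $K$ reaches Step 2(b), and let $s=x(P)$. We claim that $\mathit{best}\le G(s,0)$. This is clear if $s=0$. Otherwise $T_s$ exists and is not later than $P$ in the order. If $T_s$ has been evaluated, then
$$\mathit{best}\le G(x(T_s),0)\le G(s,0).$$
If not, some predecessor $A$ in the expansion sequence of $T_s$ was pruned. Since $x(A)\ge s$, we already had
$$\mathit{best}\le\mathit{Lookahead}(A)\le G(s,0).$$
This proves the claim. Symmetrically, $\mathit{best}\le G(0,y(P))$, so $P$ is pruned.

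Patterns that do not occur are always pruned. At most $2^{bj}$ patterns of size $j$ match at a given node, since an occurrence is specified by listing the children retained at each of its nodes. Thus at most $2^{bK}N$ patterns are expanded. Generating and evaluating the expansions of each takes polynomial time. □

### 3.2 Theoretical Analysis: The Size of Likely Patterns

**Lemma 3.** *Every likely pattern of a $(b,q)$-source has size at most*

- (a) $1+3\varepsilon^{-1}\ln N$, *if $\lambda=1-\varepsilon$ with $0<\varepsilon<1$;*
- (b) $O(\log^2N/\log\log N)$, *if $\lambda=1$;*
- (c) $N^{O(\varepsilon/\log(1/\varepsilon))}$, *if $\lambda=1+\varepsilon$ with $0<\varepsilon\le(2eb)^{-2}$.*

*Proof.* We need only consider patterns of branching at most $b$. Take the probability that $P$ matches at a node when its root label is ignored. Let $1/W(P)$ be the supremum of this probability over all nodes of all $(b,q)$-sources. Then $W(P)\ge1$, deleting a leaf cannot increase $W$, and $P$ matches at any given node with probability at most $q/W(P)$.

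Let $P_1,\dots,P_j$ be the subtrees of the root of $P$. There are at most $\binom bj\le b^j/j!$ ways to place their roots, so independence gives

$$W(P)\ge j!\prod_{i=1}^j\frac{W(P_i)}{\lambda}.\tag{1}$$

For $j=1$, put $z=q/W(P_1)$. Bernoulli's inequality gives $1-(1-z)^b\le bz(1-z/2)$. Taking reciprocals, we obtain

$$W(P)\ge\frac{W(P_1)}{\lambda}+\frac1{2b}.\tag{2}$$

Now let $P$ be likely. A union bound over root positions gives $W(P)\le N^3$. The data contain at most $N$ downward paths of each length, so the height $h$ of $P$ satisfies $Nq^{h+1}\ge N^{-2}$. Since $q\le3/4$ in all three cases, $P$ has at most $H=11\ln N$ levels.

(a) By (1), $W(P)\ge\lambda^{-(|P|-1)}\ge e^{\varepsilon(|P|-1)}$, which gives the bound.

(b) Let $n_d$ count the nodes of $P$ whose subtrees have height exactly $d$. For a given $d$ these subtrees are disjoint, so $n_d\le n_0$. Since $j!\ge2^{j-1}$, inequality (1) gives $W(P)\ge2^{n_0-1}$. Hence $n_0=O(\log N)$.

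By (2) applied to a longest path, a tree of height $d$ has $W\ge1+d/(2b)$. So (1) also gives
$$\big(1+d/(2b)\big)^{n_d}\le N^3.$$
The heights $d\le\sqrt{\ln N}$ contribute $O(\log^{3/2}N)$ nodes in total. Each of the at most $H$ remaining heights contributes $O(\log N/\log\log N)$.

(c) Let $d=\lceil1/\varepsilon\rceil$. Call a node *tall* if its subtree has height at least $d$. By (2), such a subtree has
$$W\ge\frac1{2b}\sum_{i<d}\lambda^{-i}\ge\frac1{2eb\varepsilon}\ge\varepsilon^{-1/2}.$$
Write $w(u)$ for the value of $\ln W$ on the subtree at $u$, and put $\gamma=2\varepsilon/\ln(1/\varepsilon)$. Every tall node satisfies $w(u)\ge1$ and $\ln\lambda\le\gamma w(u)$. Delete the subtrees of the children of $u$ that are not tall, and apply (1):
$$w(u)\ge(1-\gamma)\sum_{u'\text{ a tall child of }u}w(u').$$
Each level therefore has at most $(1-\gamma)^{-H}\cdot3\ln N\le3N^{22\gamma}\ln N$ tall nodes. Every node lies within distance $d$ below a tall node or the root. Thus
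$$|P|\le b^{d+1}\big(1+3HN^{22\gamma}\ln N\big),$$
which is at most $N^{23\gamma}$ for large $N$. □

Lemmas 2 and 3 together give the upper bounds.

**Theorem 1.** *On every $(b,q)$-source, with probability at least $1-1/N$, both versions of OPTT$_\infty$ return an optimal pattern in time*

- (a) $N^{O(1/\varepsilon)}$, *if $bq=1-\varepsilon$ with $0<\varepsilon<1$;*
- (b) $N^{O(\log N/\log\log N)}$, *if $bq=1$;*
- (c) $\exp\big(N^{O(\varepsilon/\log(1/\varepsilon))}\big)$, *if $bq=1+\varepsilon$ with $0<\varepsilon\le(2eb)^{-2}$.*

## 4 Hardness Results

In this section $q$ is rational, so our distributions can be sampled efficiently with negligible error.

### 4.1 Robustly Unsatisfiable Formulas

Call a 3-CNF formula *sparse* if each variable occurs in at most five clauses. The *randomized Exponential Time Hypothesis* (rETH) says that, for some $c_0>0$, no bounded-error algorithm decides 3-SAT on $n$ variables in time $O(2^{c_0n})$. By the sparsification lemma [9] and the usual splitting of variables, it implies the same statement for sparse formulas, with a smaller constant.

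We view clauses as sets of literals. A variable is a *conflict* of a set $\Lambda$ of literals if both of its literals belong to $\Lambda$. A CNF formula is *$t$-unsatisfiable* if every set of literals that meets all its clauses has at least $t$ conflicts.

**Lemma 4.** *Let $\Phi_0$ be a sparse formula on $n\ge2$ variables, and let $1\le t\le n$. In time $n^{O(t)}$ one can construct a CNF formula on the same variables that is satisfiable if $\Phi_0$ is, and $t$-unsatisfiable otherwise.*

*Proof.* For each set $S$ of fewer than $t$ variables, let $\Phi_S$ consist of the clauses that involve $S$. They contain at most $10t$ other variables. For each assignment to those other variables that cannot be extended to satisfy $\Phi_S$, add to $\Phi_0$ the clause that forbids it. All added clauses follow from $\Phi_0$.

Suppose that $\Lambda$ meets all old and new clauses, and that its set $S$ of conflicts has size less than $t$. Assign the variables outside $S$ so that their literals in $\Lambda$ are true. This satisfies every clause that avoids $S$, including those added for $S$. The assignment therefore extends to satisfy $\Phi_S$, and hence $\Phi_0$. □

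We also use the PCP theorem in the following form [6]. For some constant $\delta>0$, 3-SAT reduces in polynomial time to distinguishing satisfiable formulas from those in which every assignment violates at least a $\delta$ fraction of the clauses. The formulas are sparse and have $5n/3$ clauses. In the second case they are $\lceil\delta n/3\rceil$-unsatisfiable, because a set that meets all clauses and has $t$ conflicts yields an assignment violating at most $5t$ clauses.

### 4.2 From Formulas to Documents

Call the $2n$ literals and one further symbol $*$ the *public* labels. Consider a tree $U$ of branching at most $b$ whose nodes independently receive a public label or remain *blank*. At every node, each public label has probability at most $q$.

We call $U$ a *$\pi$-carrier* if, for every assignment $a$, there is a pattern $P_a$ with public labels such that

- the literals appearing in $P_a$ are exactly those true under $a$, and
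- $P_a$ occurs in $U$ with probability at least $\pi>0$.

**Lemma 5.** *Let $\Phi$ be a CNF formula with $n$ variables and $M\ge1$ clauses, let $1\le t\le n$, and let $U$ be a $\pi$-carrier. In time $(|U|M2^{n/t}/\pi)^{O(1)}$ one can sample a collection with $m_1=m_0$ from a mixture of $(b,q)$-sources, such that with probability at least $0.99$:*

- (i) *if $\Phi$ is satisfiable, a perfect pattern exists;*
- (ii) *if $\Phi$ is $t$-unsatisfiable, every pattern has advantage at most $\eta$.*

*Proof.* Set
$$J=\Big\lceil\frac2\eta\Big\rceil,\quad s=\Big\lceil\frac nt\ln J\Big\rceil,\quad r=\Big\lceil\frac{64|U|^2}{\eta^2}\Big\rceil,\quad R=M+\Big\lceil\frac{\ln(100r)}{\pi}\Big\rceil.$$
For a set $Y$ of literals, let $U-Y$ be obtained by drawing $U$ and making blank all nodes with labels in $Y$.

We draw $r$ documents of each class independently. For each document, choose $j$ uniformly from $\{1,\dots,J\}$. Also draw $s$ variables uniformly with replacement, and call the resulting set $Q$. Let $\mathcal Y_Q$ be the family of sets consisting of one literal of each variable in $Q$.

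- A positive document has $R^j$ independent copies of $U-Y$ for each $Y\in\mathcal Y_Q$.
- A negative document has $R^j$ independent copies of $U-(Y\cup C)$ for each $Y\in\mathcal Y_Q$ and each clause $C$.

Hang the copies from distinct nodes of a path of blank nodes. Finally, give each blank node an independent uniform label from a set of $\lceil1/q\rceil$ labels reserved for its document. Conditional on all choices of $j$ and $Q$, this is a $(b,q)$-source. Its size is at most $2r\cdot2^sMR^J(|U|+1)$, as required.

A pattern with a nonpublic label occurs in at most one document, so its advantage is at most $1/r\le\eta$. Any other pattern $P$ can occur only inside a single copy. Let $\Lambda$ be its set of literals, and let $p$ be its probability of occurring in $U$. It occurs in $U-Y$ with probability $p$ if $Y\cap\Lambda=\emptyset$, and with probability zero otherwise.

Let $\nu(Q)$ count the members of $\mathcal Y_Q$ disjoint from $\Lambda$, and let $\kappa$ count the clauses disjoint from $\Lambda$. With the convention $0^0=1$, the function
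$$f(u)=\mathbb E_Q\big[1-(1-p)^{\nu(Q)u}\big]$$
is nondecreasing and has values in $[0,1]$. The probabilities that $P$ occurs in a positive and in a negative document are
$$p^+=\frac1J\sum_{j=1}^Jf(R^j),\qquad p^-=\frac1J\sum_{j=1}^Jf(\kappa R^j).$$

(i) Take $P=P_a$ for a satisfying assignment $a$. Then $\kappa=0$, so $P$ occurs in no negative document. Also $\nu(Q)=1$, so $P$ misses a given positive document with probability at most $e^{-\pi R}\le1/(100r)$.

(ii) If $\kappa\ge1$, then $R^j\le\kappa R^j\le R^{j+1}$, and telescoping gives $0\le p^--p^+\le1/J$. If $\kappa=0$, then $p^-=0$ and $\Lambda$ has at least $t$ conflicts. Since $\nu(Q)=0$ whenever $Q$ contains a conflict, $p^+\le(1-t/n)^s\le1/J$. In both cases $|p^+-p^-|\le\eta/2$.

Since $n\le|U|$, at most $(2n+2)^{|U|}\le e^{2|U|^2}$ patterns with public labels can occur. By Hoeffding's inequality, all their frequencies in both classes are within $\eta/4$ of their expectations, except with probability at most
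$$4e^{2|U|^2-r\eta^2/8}\le4e^{-6}<0.01.$$
This proves (ii). □

It remains to construct carriers. Both constructions use the following estimate. Suppose that a node has a given label with probability $q$, and that a pattern matches at each of its $b$ children with probability at least $p>0$. Put a new root with that label above the pattern. The new pattern matches at the node with probability $p'\ge q(1-(1-p)^b)$. Since $(1-p)^b\le1/(1+bp)$,

$$\frac1{p'}\le\frac1{\lambda p}+\frac1q.\tag{3}$$

### 4.3 The Case of $bq\le1$

**Lemma 6.** *Let $\lambda\le1$, $1\le\ell\le n$ and $g=\lceil n/\ell\rceil$. There is an explicit $\pi$-carrier with*
$$|U|\le gb^{\ell+1},\qquad\pi=\lambda^n\Big(\frac{q^2}{\ell+1}\Big)^g.$$

*Proof.* Divide the variables into $g$ blocks of size at most $\ell$. For a block of $k$ variables, take a complete $b$-ary tree of height $k$. A node at depth $i\ge1$ receives each of the two literals of the block's $i$th variable with probability $q$. This is possible because $2q\le1$. Hang these trees from the $g$ nodes of a path. The path nodes and the block roots receive $*$ with probability $q$.

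The pattern $P_a$ consists of the path and the block roots, labeled $*$, with a path below each block root spelling the true literals of that block. Start from $p=q$ and apply (3) $k$ times. The part of $P_a$ for one block then matches at its block root with probability at least $q\lambda^k/(k+1)$. Multiply over the blocks and the path nodes. □

### 4.4 The Case of $bq>1$

For a random tree $Z$, let $F_h(Z)$ consist of $h$ complete $b$-ary levels, with independent copies of $Z$ rooted at the $b^h$ positions of depth $h$. Each node above depth $h$ independently has label $*$ with probability $q$.

**Lemma 7.** *Let $\lambda>1$, $n\ge2$ and $0<z\le1$. Put*
$$B=\frac{2b}{\lambda-1},\qquad\ell=\Big\lceil\log_\lambda\frac{2B}q\Big\rceil,\qquad h=\Big\lceil\log_\lambda\frac1z\Big\rceil+(\ell+1)\lceil\log_2n\rceil.$$
*For any patterns $S_1,\dots,S_n$ there is a pattern $P$ with the following properties.*

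- (i) *Its root has two children. Its nodes above depth $h$ are internal and labeled $*$. Its subtrees at depth $h$ are $S_1,\dots,S_n$, possibly with repetitions.*
- (ii) *Whenever each $S_i$ matches at the root of $Z$ with probability at least $z$, the pattern $P$ matches at the root of $F_h(Z)$ with probability at least $q/B^2$.*

*Proof.* We build the patterns and the data upward together, and track the probability $p$ of a match at the root. By (3), putting a path of $i$ nodes labeled $*$ above a pattern changes $1/p$ to at most $\lambda^{-i}/p+B/2$. Joining two patterns under a new root $*$ gives probability at least $qp_1p_2$, by using the first two children in the data.

Repeat some of the $S_i$ so that there are $2^{\lceil\log_2n\rceil}$ patterns. Put a path of $\lceil\log_\lambda(1/z)\rceil$ nodes above each. Since $B\ge2$, they now satisfy $1/p\le1+B/2\le B^2/q$.

In one round, first put a path of $\ell$ nodes above each pattern, which gives $1/p\le B$. Then join the patterns in pairs, which restores $1/p\le B^2/q$. After $\lceil\log_2n\rceil$ rounds, one pattern remains. □

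For $n\ge b$, let $Z$ be a single node labeled by a uniform literal, so that $z=1/(2n)\le q$. Taking the $S_i$ to be the true literals of an assignment shows that $F_h(Z)$ is a $(q/B^2)$-carrier of size $n^{O(\ell)}$.

### 4.5 The Lower Bounds

**Theorem 2.** *Fix $b\ge2$ and $0<\eta<1$, and allow arbitrary finite alphabets. Under rETH there are $c,\varepsilon_0>0$ such that, for every rational $0<\varepsilon\le\varepsilon_0$, no algorithm $\eta$-weakly solves all $(b,q)$-sources in time*

- (a) $O(N^{c/\varepsilon})$, *if $bq=1-\varepsilon$;*
- (b) $O(N^{c\log N/\log\log N})$, *if $bq=1$;*
- (c) $O\big(\exp(N^{c\varepsilon/\log(1/\varepsilon)})\big)$, *if $bq=1+\varepsilon$.*

*Moreover, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial time algorithm does so for any rational $q\in(1/b,1]$.*

*Proof.* Run the supposed algorithm for its allotted time on the collection of Lemma 5. Accept if it outputs a pattern of advantage greater than $\eta$. A satisfiable formula is accepted with probability at least $2/3-0.01$, and a $t$-unsatisfiable one with probability at most $0.01$. It remains to choose the parameters.

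(a) Start from a sparse formula. Use Lemma 4 with $t=\lceil1/\varepsilon\rceil$ and Lemma 6 with $\ell=\lceil\varepsilon n\rceil$. Each of $\ln|U|$, $\ln M$, $n/t$ and $\ln(1/\pi)$ is $O(\varepsilon n+\varepsilon^{-1}\ln n)$. For large $n$, the reduction therefore has size and running time $2^{O(\varepsilon n)}$. We decide the formula in time $2^{O((c+\varepsilon)n)}$, which contradicts rETH for small $c$ and $\varepsilon_0$.

(b) Use the same lemmas with
$$t=\big\lceil\sqrt{n/\ln n}\,\big\rceil,\qquad\ell=\big\lceil\sqrt{n\ln n}\,\big\rceil.$$
Now $\lambda^n=1$, and all four quantities are $O(\sqrt{n\ln n})$. Thus the reduction takes time $2^{o(n)}$, and $\log^2N/\log\log N=O(n)$. We decide the formula in time $2^{O(cn)}$, again a contradiction for small $c$.

For $bq>1$, start from a 3-CNF formula of length $n_0$. Apply the PCP theorem, take $t=\lceil\delta n/3\rceil$, and use the carrier of Section 4.4. The reduction has size and running time $n_0^{O(\ell)}$, with $\ell$ as in Lemma 7. This is polynomial for fixed $q$, which proves the last assertion.

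(c) If $\lambda=1+\varepsilon$, then $\ell=O(\varepsilon^{-1}\log(1/\varepsilon))$. For small $c$, the same reduction decides 3-SAT in time $\exp(O(n_0^{1/10}))$. After repeated clauses are removed, $n_0$ is at most of the order of the fourth power of the number of variables. This contradicts rETH. □

In Theorem 2 the adversary chooses the label distributions. Above the threshold, choosing the shapes and classes alone makes exact optimization hard. The proof is in the appendix.

**Theorem 3.** *Fix a rational distribution $\mu$ on a finite alphabet whose largest probability $q$ satisfies $1/b<q<1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial time algorithm solves all $(b,q)$-sources in which every node has distribution $\mu$.*

## 5 Conclusion

For independent labels and fixed branching, OPTT with pruning on ties needs no size bound to run in polynomial time when $bq<1$. Under rETH, no algorithm extends this guarantee to $bq\ge1$. At and near the threshold, the same algorithm is optimal up to the constants in the exponents.

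We have not determined those constants. The lower bound at $bq=1$ also uses label distributions that vary between nodes. For uniform labels over exactly $b$ letters, we prove only the quasi-polynomial upper bound.

## A Appendix: Proof of Theorem 3

We first record a monotonicity property of ordered matching.

**Lemma 8.** *Let $P_1,P_2,\dots$ be the subtrees of the root of $P$, and let $v_1,v_2,\dots$ be the children of a node $v$ in a source. Fix the number of children and the label distribution of $v$. The probability that $P$ matches at $v$ is a nondecreasing function of the numbers $p_{ij}=\Pr[P_i\text{ matches at }v_j]$ alone.*

*Proof.* Let $z_{i,j}$ be the probability that $P_i,P_{i+1},\dots$ can be matched in order among $v_j,v_{j+1},\dots$. If $P_i$ matches at $v_j$, it is safe to place it there. By independence,
$$z_{i,j}=p_{ij}z_{i+1,j+1}+(1-p_{ij})z_{i,j+1}.$$
Since $z_{i+1,j+1}\ge z_{i,j+1}$, the claim follows by downward induction on $j$. □

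*Proof of Theorem 3.* Let $\Phi$ be a nonempty 3-CNF formula on $n$ variables without repeated clauses, with $n$ large. Let $*$ be a label of probability $q$. All data labels are drawn from $\mu$, so we specify only shapes. Constants may depend on $\mu$.

**Gadgets.** For each literal $\alpha$ choose a different binary shape $g_\alpha$, all of the same size $k=O(\log n)$ and the same height $d$. To obtain them, take a path of $\lceil\log_22n\rceil+2$ nodes. Give each node except the last two an extra leaf, on the left or right according to the binary code of $\alpha$.

For a clause $C$, let $\mathcal G_C$ consist of the shapes of all connected parts of gadgets that contain the gadget's root, except the shapes $g_\alpha$ with $\alpha\in C$. Put $c=\lceil\log_2(2n2^k)\rceil$, so that $|\mathcal G_C|\le b^c$.

For a list of at most $b^c$ shapes, $\mathrm{Sel}$ of the list has $c$ complete $b$-ary levels, with the listed shapes placed cyclically at depth $c$. Let $\rho$ be the least integer with $(2-q)^\rho\ge2^k$. Define:

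- $A_\alpha$: the gadget $g_\alpha$ below a path of $\rho+c$ nodes;
- $E_C=F_\rho(\mathrm{Sel}(\mathcal G_C))$;
- $U_\alpha=F_h(\mathrm{Sel}(A_\beta:\beta\ne\alpha))$;
- $V_C=F_{h+c}(E_C)$.

Here $h$ comes from Lemma 7 with $z=q^{2c+\rho+k}$. All of $c,\rho,h$ are $O(\log n)$, so these shapes have polynomial size. The shapes $U_\alpha$ and $V_C$ agree in their first $h+c$ levels. In both, gadgets or their parts are rooted at depth $\Delta=h+2c+\rho$, which we call the *gadget level*.

**Documents.** The *frame* is a path of $2n^2$ nodes, from every $n$th node of which hangs a *stem*, a path of $n$ nodes. A document is obtained by placing one shape below each of the $2n$ stems.

- For each variable $X$, there is a positive type with $n$ copies each of $U_X$ and $U_{\neg X}$.
- For each clause $C$, there is a negative type with $2n$ copies of $V_C$.
- For each literal $\alpha$, there is a negative type with $2n$ copies of $A_\alpha$.

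Let $L=n^{O(1)}$ bound the document sizes, and put $\tau=1/(4L)$. There are $e^{O(L)}$ patterns of size at most $L$. By Hoeffding's inequality, we can take polynomially many independent documents of each type so that, with probability at least $0.99$, every such pattern has frequency within $\tau$ of its probability in every type. Add one more negative document consisting of a single node.

**Satisfiable formulas.** Let $a$ satisfy $\Phi$. For each true literal $\alpha$, take $g_\alpha$ below a path of $2c+\rho$ nodes, with all labels $*$. Apply Lemma 7 to these $n$ patterns, and call the result $P_a$. If $\beta$ is false under $a$, then $P_a$ matches at the root of $U_\beta$ with probability at least $q/B^2$. Each positive document contains $n$ independent copies of such a shape. So $P_a$ occurs in all positive documents with probability $1-o(1)$.

The shape of $P_a$ fits in no negative document. Its height is $\Delta+d<n$, and both subtrees of its root contain a branching node, so its root cannot lie in the frame. Its height then forces the root to be the root of some $V_C$. But $P_a$ has at depth $\Delta$ a gadget $g_\alpha$ with $\alpha\in C$, and this gadget fits in no member of $\mathcal G_C$.

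Thus a perfect pattern exists with probability $1-o(1)$. A pattern occurring in all negative documents must be a single node. With probability $1-o(1)$, every label in the support of $\mu$ appears in a positive document. In that case no pattern has counts $(0,m_0)$, so every optimal pattern is perfect.

**A comparison.** Let $v$ be a node of a positive document that lies in a stem or in the first $h+c$ levels of some $U_\alpha$. Let $v'$ be the corresponding node in the negative type for $C$. For a pattern $P$, let $\Lambda_v(P)$ be the set of literals $\beta$ such that, when the root of $P$ is placed at $v$, some subtree of $P$ rooted at the gadget level has shape $g_\beta$. We claim that

$$\Lambda_v(P)\cap C=\emptyset\quad\Longrightarrow\quad\Pr[P\text{ matches at }v]\le\Pr[P\text{ matches at }v'].\tag{4}$$

By Lemma 8 and upward induction, it suffices to consider a subtree $P'$ of $P$ that is placed at depth $h+c$ of $U_\alpha$. We show that $P'$ is at least as likely to match at the root of $E_C$ as at the root of any $A_\beta$. We may assume that its shape fits at the root of $A_\beta$. Let $\mu(P')$ be the product of the probabilities of its labels.

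If $P'$ ends above the gadget level, it is a path. Its probability is exactly $\mu(P')$ in $A_\beta$, and at least that in $E_C$.

Otherwise $P'$ is a path of $\rho+c$ nodes followed by a member of $\mathcal G_C$. It has at most $2^k$ placements in $A_\beta$, so its probability there is at most $2^k\mu(P')$. Its part from depth $\rho$ downward has at least one placement in $\mathrm{Sel}(\mathcal G_C)$. Every probability $p$ of matching at a node is at most $q$, and so
$$1-(1-p)^b\ge2p-p^2\ge(2-q)p.$$
Each of the top $\rho$ levels of $E_C$ therefore gains a factor of at least $2-q$ over a single placement. The probability in $E_C$ is at least $(2-q)^\rho\mu(P')\ge2^k\mu(P')$. This proves (4).

**Perfect patterns yield satisfying assignments.** Assume that the frequency estimates hold and that $P$ is perfect. Then $P$ occurs with probability at least $3/4$ in each positive type, and at most $\tau$ in each negative type. Its height $H$ is less than $n$, since otherwise its probability would be at most $Lq^n<3/4$. Let $\Lambda$ be the set of literals whose gadgets are the shapes of subtrees of $P$ rooted at depth $H-d$.

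Fix a variable $X$ and consider its positive type. The negative types have the same frame, so $P$ occurs wholly inside the frame with probability at most $\tau$. Since $H<n$, every other occurrence is rooted in a copy of $U_X$ or $U_{\neg X}$, or in its stem. Hence $P$ matches at one such node $v$ with probability at least $(3/4-\tau)/L>\tau$. Let $U_\alpha$ be the copy concerned.

The node $v$ cannot lie in a copy of any $A_\beta$, since that shape also appears in a negative type. Thus (4) applies, and $\Lambda_v(P)$ meets every clause. In particular it is nonempty, so $P$ reaches the bottom level of $U_\alpha$. It follows that $\Lambda_v(P)=\Lambda$. Moreover $\alpha\notin\Lambda$, because $g_\alpha$ fits in none of the gadgets of $U_\alpha$.

So $\Lambda$ meets every clause and omits a literal of every variable. Hence $\Phi$ is satisfiable.

Finally, run the supposed algorithm for its allotted time, and accept if its output is perfect. A satisfiable formula is accepted with probability at least $2/3-o(1)$, and an unsatisfiable one with probability at most $0.01$. This puts 3-SAT in BPP. □
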